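# Bounding the Deficit in the Equal-Weight Rényi Entropy Power Inequality via Rotation and Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi entropy power inequality (EPI) of Dembo, Cover and Thomas can be proved by transporting escort variables to normal ones, which stay independent under rotation. We show that, for two summands with equal weights and any order $1<r<\infty$, its deficit is at most $C_r$ times the mutual information that a rotation by $\pi/4$ creates between the escort variables themselves. It is therefore at most $6C_r$ times their deficit in Shannon's EPI. No log-concavity, smoothness or moment assumption is needed. The best dimension-free constant satisfies $(r+1)/4\le C_r\le 37(r+1)$, and $C_3=1$. No such constant exists for $r<1$ or $r=\infty$. For $r=\infty$ a square-root bound holds instead: two densities on $\mathbb R^n$ with equal-weight Shannon deficit $\delta$ have, after a reflection and a translation, Hellinger affinity at least $e^{-\delta-8\sqrt{n\delta}}$.

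## 1. Introduction

Shannon's entropy power inequality (EPI) [1] states that, for given entropies of two independent summands, the entropy of the sum is least in the normal case. Dembo, Cover and Thomas [2] placed it in a family of inequalities for Rényi entropies. These restate Young's convolution inequality and its converse with the sharp constants of [3,4], and normal variables are extremal throughout the family.

This family is the source of the Rényi EPIs of Bobkov and Chistyakov [5], Ram and Sason [6], Bobkov and Marsiglietti [7], Li [8], and Marsiglietti and Melbourne [9]. Rioul [10] gave a common derivation of all of them. Wu and Li [11] recently showed that the constants and exponents of [5,6,8,9] are the best ones valid in every dimension.

Less is known about upper bounds on the entropy of a sum. Reverse EPIs such as those of Bobkov and Madiman [12] or Fu and Li [13] require convexity assumptions on the densities. The sumset inequalities of Tao [14] and of Kontoyiannis and Madiman [15] need none, but on normal variables they lose a multiple of the dimension. So does any comparison of two orders through the monotonicity of the Rényi entropy. The closest result to ours that we know of is a step in the stability proof of El Fartass, Gavalakis and Kontoyiannis [16]. They show that in a fixed dimension, if the deficit in Shannon's EPI tends to zero, then slightly modified densities become extremal for Young's inequality with exponents $(4/3,4/3,2)$. Their argument gives no rate.

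The proof in [10] transports the *escort variables* of the summands to normal variables and then rotates the latter. Rioul points out that only normal variables remain independent under rotation, and that this accounts for the case of equality. His remark suggests a quantitative question. Rotate the escort variables themselves, and measure the resulting dependence by a mutual information. Does this number control the deficit in the Rényi EPI?

We answer this question for two summands with equal weights. Let $p=2r/(r+1)$, let $X,Y$ be independent with densities in $L^p(\mathbb R^n)$, and let $X_p,Y_p$ be independent escort variables of $X,Y$. Write $\Delta_r(X,Y)\ge0$ for the deficit in the Rényi EPI (Definition 2 below), and let $C_r$ be the least constant such that, in every dimension and for all such $X,Y$,

$$\Delta_r(X,Y)\le C_r\, I(X_p+Y_p;\,X_p-Y_p). \tag{1}$$

We prove that

$$\frac{r+1}{4}\le C_r\le 37(r+1)\quad(1<r<\infty),\qquad C_3=1, \tag{2}$$

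and that $C_r=\infty$ for $r<1$ and for $r=\infty$. For $r=3$ this makes Young's inequality two-sided: with $I$ the mutual information in (1),

$$e^{-2I/3}\Bigl(\frac{\sqrt3}{2}\Bigr)^n\le\frac{\|f*g\|_3}{\|f\|_{3/2}\|g\|_{3/2}}\le\Bigl(\frac{\sqrt3}{2}\Bigr)^n .$$

The proof constructs a coupling of $X_p$ and $Y_p$ whose entropies imitate those of two negatively correlated normal variables. Its two ingredients are the lemmas below.

**Notation.** Logarithms are natural, $h$ is the differential Shannon entropy and $H(t)=-t\log t-(1-t)\log(1-t)$. A random vector is *regular* if it is bounded and has finite entropy. Surjective linear images of a regular vector are regular. Every statement about regular variables has a *conditional version*, with the same proof. In it, an auxiliary variable $W$ is added to the conditioning of all entropies, and the words "regular", "independent", "copy" and "coupling" are understood given $W$.

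**Lemma 1 (Geometric Brascamp–Lieb Inequality).** *Let $P_i$ be finitely many orthogonal projections of $\mathbb R^N$ and let $c_i\ge0$ satisfy $\sum_i c_iP_i=\mathbf I$. For regular $Z\in\mathbb R^N$,*

$$h(Z)\le\sum_i c_i\,h(P_iZ),$$

*where $h(P_iZ)$ is computed on the range of $P_i$.*

This is the entropic form, due to Carlen and Cordero-Erausquin [17], of the inequality of Ball [18] and Barthe [19].

**Lemma 2 (Resampling).** *If $S,S'$ are regular and i.i.d. given $(V,U)$, then*

$$I(V;U,S,S')\le 2I(V;U,S).$$

Indeed $I(V;S,S'|U)=h(S,S'|U)-2h(S|V,U)\le 2I(V;S|U)$. Conditionally independent copies are a standard tool for sumset inequalities [14,15]. We iterate them in the manner of the cubic measures of Host and Kra [20].

Section 2 defines the deficits and gives their basic properties. Section 3 reduces (1) to the construction of a coupling. Section 4 carries out the construction for $r=3,7,15,\dots$. Section 5 treats all orders and proves sharpness, and Section 6 concludes.

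## 2. Deficits and Their Basic Properties

**Definition 1 (Rényi Entropy and Escort Variable).** For $p>0$, $p\ne1$, put $p'=p/(p-1)$. If $X$ has density $f$, its Rényi entropy is $h_p(X)=-p'\log\|f\|_p$. If $f\in L^p$, the escort variable $X_p$ has density $f^p/\|f\|_p^p$.

**Definition 2 (Deficits).** For independent $X,Y\in\mathbb R^n$ with densities, and $p=2r/(r+1)$, set

$$\Delta_r(X,Y)=h_r\Bigl(\frac{X+Y}{\sqrt2}\Bigr)-\frac{h_p(X)+h_p(Y)}2-\frac n2\,r'\Bigl(\frac{\log r}{r}-\frac{2\log p}{p}\Bigr),$$

$$\delta(X,Y)=h\Bigl(\frac{X+Y}{\sqrt2}\Bigr)-\frac{h(X)+h(Y)}2,\qquad J(X,Y)=I(X+Y;X-Y).$$

For $\Delta_r$ the densities are assumed to be in $L^p$. When the entropies are not finite, $\delta$ is defined by the equivalent expression $\frac12I(X;X+Y)+\frac12I(Y;X+Y)-\frac n2\log2$. In $\delta(X,\pm X)$ and $J(X,X)$ the two occurrences of $X$ denote independent copies.

Shannon's EPI gives $\delta\ge0$. The Rényi EPI [2], [10, Theorem 3] with $\lambda=1/2$ gives $\Delta_r\ge0$. Since rotations preserve the joint entropy, regular variables satisfy

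$$J(X,Y)=\delta(X,Y)+\delta(X,-Y). \tag{3}$$

This observation underlies the equivalence between the EPI and its conditional reverse in [21].

**Lemma 3 (Truncation).** *Condition $X$ and $Y$ to lie in sets whose probabilities tend to $1$. Then $\delta$ and $J$ of the conditioned variables tend to $\delta(X,Y)$ and $J(X,Y)$, finite or not.*

*Proof.* Mutual information is lower semicontinuous under convergence in total variation. Conversely, for an event $E$ of probability $\pi$,

$$\pi\, I(U;V\,|\,E)\le I(U;V\,|\,\mathbf 1_E)\le I(U;V)+H(\pi). \tag{4}$$

Let $\pi\to1$. ∎

We use the sets $\{x:|x|\le k,\ f(x)\le k\}$ and their analogues for the density $g$ of $Y$. Conditioning commutes with taking escorts, and the norms in $\Delta_r$ converge by monotone convergence. It therefore suffices to prove our upper bounds for bounded densities with bounded support. Such variables and their escorts are regular.

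**Definition 3 (Rotation).** Fix an orthogonal $m\times m$ matrix with first row $(1,\dots,1)/\sqrt m$. The *rotation* of $(X_1,\dots,X_m)$ is its image $(A,B)$ under this matrix, where $A=\sum_iX_i/\sqrt m\in\mathbb R^n$ and $B\in\mathbb R^{n(m-1)}$. For $m=2$ we take $B=(X_1-X_2)/\sqrt2$. The rotation of $(Y_1,\dots,Y_m)$ is denoted by $(A',B')$.

The next lemma is a form of the fibring inequality of Gowers, Green, Manners and Tao [22].

**Lemma 4 (Fibring).** *If $X_1,\dots,X_m,Y_1,\dots,Y_m$ are independent and regular, then*

$$\delta(A,A')+\delta(B,B'|A,A')\le\sum_{i=1}^m\delta(X_i,Y_i).$$

*The same holds with $(A,A')$ and $(B,B')$ exchanged, and with $J$ in place of $\delta$.*

*Proof.* By the chain rule, and since conditioning reduces entropy,

$$\sum_i h\Bigl(\frac{X_i+Y_i}{\sqrt2}\Bigr)=h\Bigl(\frac{A+A'}{\sqrt2},\frac{B+B'}{\sqrt2}\Bigr)\ge h\Bigl(\frac{A+A'}{\sqrt2}\Bigr)+h\Bigl(\frac{B+B'}{\sqrt2}\Bigm|A,A'\Bigr).$$

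Subtract half of $\sum_i h(X_i)=h(A)+h(B|A)$ and half of the same identity for the $Y_i$. The exchanged version is proved identically. For $J$, add the inequality for the $-Y_i$ and use (3). ∎

**Lemma 5 (Four Variables).** *If $X_1,X_2,Y_1,Y_2$ are independent and regular, then*

$$J(X_1,X_2)+J(Y_1,Y_2)\le2\sum_{i,j}\delta(X_i,Y_j), \tag{5}$$

$$J(X_1,X_2)+J(Y_1,Y_2)\le\sum_{i,j}J(X_i,Y_j). \tag{6}$$

*Proof.* Let $Q=(A+A')/\sqrt2$. Group the four sums into the independent pairs $(X_1+Y_1,X_2+Y_2)$ and $(X_1+Y_2,X_2+Y_1)$, and rotate each pair. This gives

$$\begin{aligned}
\sum_{i,j}h\Bigl(\frac{X_i+Y_j}{\sqrt2}\Bigr)&=h\Bigl(Q,\frac{B+B'}{\sqrt2}\Bigr)+h\Bigl(Q,\frac{B-B'}{\sqrt2}\Bigr)\\
&\ge 2h(Q)+h(B,B'|Q)\\
&=h(Q)+h(Q|B,B')+h(B)+h(B').
\end{aligned}$$

By Shannon's EPI, $2h(Q)\ge h(A)+h(A')$ and $2h(Q|B,B')\ge h(A|B)+h(A'|B')$. The last line is thus at least

$$h(A,B)+h(A',B')+\tfrac12I(A;B)+\tfrac12I(A';B'),$$

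which proves (5). Averaging (5) with the same inequality for $-Y_1,-Y_2$ gives (6). ∎

In particular, for independent regular $X,Y$,

$$J(X,X)+J(Y,Y)\le\min\{8\delta(X,Y),\,4J(X,Y)\}. \tag{7}$$

**Corollary 1.** *For any independent $X,Y$ with densities, $\delta(X,Y)\le J(X,Y)\le6\delta(X,Y)$.*

*Proof.* By Lemma 3 we may assume regularity. The first inequality follows from (3). Apply (5) to variables distributed as $(X,Y,X,Y)$, then as $(X,-Y,Y,-X)$, and add. The result is $4J(X,Y)\le8\delta(X,Y)+2J(X,X)+2J(Y,Y)$, which is at most $24\delta(X,Y)$ by (7). ∎

## 3. An Information Inequality for Couplings

From now on dependent variables are needed. For $a>0$ write

$$\eta_a(Z)=a\,h(Z/\sqrt a),\qquad\eta_a(Z|V)=a\,h(Z/\sqrt a\,|\,V).$$

The subscript will be the variance that $Z$ would have if the original variables were standard normal. This notation absorbs the constants that depend on $n$.

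**Lemma 6 (Rotation of Dependent Variables).** *Let $(Z_1,\dots,Z_m)$ be regular with rotation $(A,B)$. For $\sigma>0$ and $v=1+(\sigma-1)/m$,*

$$\sum_{i=1}^m\eta_v(Z_i)\ge\begin{cases}\eta_\sigma(A)+h(B|A)&\text{if }\sigma\le1,\\ \eta_\sigma(A|B)+h(B)&\text{if }\sigma\ge1.\end{cases} \tag{8}$$

*In particular, for regular $(U,V)$ and $a,b>0$,*

$$\tfrac12\eta_{a+b}(U+V)+\tfrac12\eta_{a+b}(U-V)\ge\eta_a(U)+\eta_b(V)-\max(a,b)\,I(U;V). \tag{9}$$

*Proof.* Let $(1/\sqrt m,b_i)$ be the $i$th column of the rotation matrix and put $u_i=(\sqrt{\sigma/m},b_i)/\sqrt v$. These are unit vectors with $v\sum_iu_iu_i^t=\operatorname{diag}(\sigma,1,\dots,1)$. The component of $(A/\sqrt\sigma,B)$ along $u_i$ is $Z_i/\sqrt v$.

If $\sigma\le1$, complete this sum to the identity by adding $1-\sigma$ times the projection on the first block. Lemma 1 gives

$$h(A/\sqrt\sigma,B)\le\sum_i\eta_v(Z_i)+(1-\sigma)h(A/\sqrt\sigma).$$

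If $\sigma\ge1$, add $\sigma-1$ times the projection on the other blocks and divide by $\sigma$. Lemma 1 gives

$$\sigma h(A/\sqrt\sigma,B)\le\sum_i\eta_v(Z_i)+(\sigma-1)h(B).$$

These are the two cases of (8). For (9), take $m=2$, $(A,B)=(U,V)/\sqrt b$ and $\sigma=a/b$, and multiply by $b$. ∎

Inequality (9) is an entropic form of Young's inequality [17]. Related inequalities for symmetric variables were given by Hao and Jog [23].

**Definition 4 (Deficit of a Coupling).** Let $(X,Y)$ be regular, and put $S=(X+Y)/2$ and $D=(X-Y)/2$. For $0<t\le1/2$, define

$$G_t(X,Y)=\eta_t(S)+\eta_{1-t}(D|S),\qquad\Lambda_t(X,Y)=\frac{h(X)+h(Y)}2-G_t(X,Y).$$

By (9), $\Lambda_t\ge0$. It vanishes for jointly normal standard variables with correlation $-(1-2t)$. For a fixed pair, $\Lambda_t+\frac n2H(t)$ is affine in $t$. Since conditioning reduces $G_t$,

$$\Lambda_t(X,Y)\le\Lambda_t(X,Y|V)+\tfrac12I(X;V)+\tfrac12I(Y;V). \tag{10}$$

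The following is the easy half of the duality between norms and entropies in [17].

**Theorem 1 (Information Inequality).** *Let $1<r<\infty$ and $t=1/(r+1)$. Let $X\sim f$ and $Y\sim g$ be independent, with $f,g$ bounded and of bounded support. For every regular coupling $(\hat X,\hat Y)$ of $X_p$ and $Y_p$,*

$$(1-2t)\,\Delta_r(X,Y)\le\Lambda_t(\hat X,\hat Y).$$

*Proof.* Let $R=\|f*g\|_r/(\|f\|_p\|g\|_p)$. Since $p=2(1-t)$, $p'=2r'$ and $(1-2t)r'=1-t$, Definition 2 reads

$$(1-2t)\Delta_r(X,Y)=-(1-t)\log R+nt\log2-\tfrac n2H(t). \tag{11}$$

Let $\Sigma=\hat X+\hat Y$. Apply the Gibbs inequality $h(Z)+\mathbb E\log\varphi(Z)\le\log\int\varphi$, first given $\Sigma$ and then to $\Sigma$:

$$h(\hat X|\Sigma)+\mathbb E\log\bigl(f(\hat X)g(\hat Y)\bigr)\le\mathbb E\log(f*g)(\Sigma)\le\log\|f*g\|_r-\tfrac1rh(\Sigma).$$

Here $\mathbb E\log f(\hat X)=\log\|f\|_p-h(\hat X)/p$, and similarly for $g$. Also $h(\hat X|\Sigma)=h(D|S)$ and $h(\Sigma)=h(S)+n\log2$. Multiplying by $1-t$ gives

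$$-(1-t)\log R+nt\log2\le\frac{h(\hat X)+h(\hat Y)}2-(1-t)h(D|S)-t\,h(S).$$

The right-hand side equals $\Lambda_t(\hat X,\hat Y)+\frac n2H(t)$. ∎

**Definition 5.** Let $K(t)\in[0,\infty]$ be the least constant such that, in every dimension and for all $X,Y$ that are regular and independent given some $W$,

$$\inf\Lambda_t(\hat X,\hat Y|W)\le K(t)\,J(X,Y|W).$$

The infimum is over the regular couplings of $X$ and $Y$ given $W$.

The variable $W$ is omitted from the notation in what follows. By Theorem 1 and Lemma 3,

$$C_r\le\frac{K(t)}{1-2t},\qquad t=\frac1{r+1}. \tag{12}$$

## 4. First Version of the Reverse Inequality

Let $X,Y$ be independent and regular, and write $J=J(X,Y)$. Start from

$$S_1=\frac{X+Y}2,\qquad U_1=\frac{X-Y}2.$$

Once $U^j=(U_1,\dots,U_j)$ and $S_j$ are defined, let $S_j'$ be a conditionally independent copy of $S_j$ given $U^j$, and set

$$S_{j+1}=\frac{S_j+S_j'}2,\qquad U_{j+1}=\frac{S_j-S_j'}2.$$

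Each $(U^j,S_j)$ is regular. Its law is invariant under any change of signs of $U_2,\dots,U_j$. This follows by induction: such a change preserves the law of $U^j$ and the conditional law of $S_j$, hence the law of $(U^j,S_j,S_j')$, while exchanging $S_j$ and $S_j'$ changes the sign of $U_{j+1}$ alone.

Fix $k\ge1$. We have $X=S_k+U_1+\dots+U_k$ and $Y=S_k-U_1+U_2+\dots+U_k$. By the sign symmetry,

$$\hat Y=S_k-U_1-U_2-\dots-U_k$$

has the law of $Y$. We call $(X,\hat Y)$ the *resampled coupling of depth $k$*. In the standard normal case its correlation is $-(1-2^{1-k})$.

**Lemma 7 (Resampled Coupling).** *One has*

$$\Lambda_{2^{-k}}(X,\hat Y)\le\sum_{j=1}^{k-1}2^{k-2j-1}I(U^j;S_j). \tag{13}$$

*If $X,Y$ are regular and independent given $V$, and the construction is made given $V$, then*

$$I(V;X,\hat Y)\le2^{k-1}I(V;X,Y). \tag{14}$$

*Proof.* Put $D_j=U_j+\dots+U_k$, $w_j=2^{1-j}-2^{-k}$ and $R_j=(U_{j+1},\dots,U_k,S_k)$. The half-sum of $(X,\hat Y)$ is $S_k$ and its half-difference is $D_1$.

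For $j<k$, the variables $U_j\pm D_{j+1}$ have the same law given $S_k$. Moreover $w_j=2^{-j}+w_{j+1}$ with $w_{j+1}<2^{-j}$. So (9), given $S_k$, yields

$$\eta_{w_j}(D_j|S_k)\ge\eta_{2^{-j}}(U_j|D_{j+1},S_k)+\eta_{w_{j+1}}(D_{j+1}|S_k).$$

Since $(D_{j+1},S_k)$ is a function of $R_j$, summation gives

$$G_{2^{-k}}(X,\hat Y)\ge\sum_{j=1}^k\eta_{2^{-j}}(U_j|R_j)+\eta_{2^{-k}}(S_k). \tag{15}$$

On the other hand, the chain rule gives

$$\frac{h(X)+h(Y)}2=\eta_{1/2}(U_1)+\eta_{1/2}(S_1|U_1),$$

$$\eta_{2^{-j}}(S_j|U^j)=\eta_{2^{-j-1}}(U_{j+1}|U^j)+\eta_{2^{-j-1}}(S_{j+1}|U^{j+1}).$$

Therefore

$$\frac{h(X)+h(Y)}2=\sum_{j=1}^k\eta_{2^{-j}}(U_j|U^{j-1})+\eta_{2^{-k}}(S_k|U^k). \tag{16}$$

Let $I_j=I(U^j;R_j)$ and $I_0=0$, so that $I_j-I_{j-1}=h(U_j|U^{j-1})-h(U_j|R_j)$. Subtracting (15) from (16),

$$\Lambda_{2^{-k}}(X,\hat Y)\le\sum_{j=1}^k2^{-j}(I_j-I_{j-1})-2^{-k}I_k=\sum_{j=1}^{k-1}2^{-j-1}I_j.$$

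For $i\ge j$, Lemma 2 with $V=U^j$ and $U=(U_{j+1},\dots,U_i)$ shows that $I(U^j;U_{j+1},\dots,U_i,S_i)$ at most doubles when $i$ increases by one. Hence $I_j\le2^{k-j}I(U^j;S_j)$, which proves (13). In the same way $I(V;U^k,S_k)\le2^{k-1}I(V;U_1,S_1)$, which proves (14). ∎

**Lemma 8.** *For $j\ge1$ one has $I(U^j;S_j)\le(j-\frac12)2^jJ$. Consequently*

$$K(2^{-k})\le K_k:=\tfrac34\,2^k-k-\tfrac12\qquad(k\ge1). \tag{17}$$

*Proof.* Denote by a bar an independent copy of the whole construction, and put $\bar J_j=J(S_j,\bar S_j|U^j,\bar U^j)$.

Apply the exchanged version of Lemma 4 to the pairs $(X,Y)$ and $(\bar Y,\bar X)$. It gives $\bar J_1\le2J$. Applied to $(S_j,S_j')$ and $(\bar S_j,\bar S_j')$ given $(U^j,\bar U^j)$, it gives $\bar J_{j+1}\le2\bar J_j$. Thus $\bar J_j\le2^jJ$. Inequality (6) for the same four variables gives

$$I(U_{j+1};S_{j+1}|U^j)=J(S_j,S_j'|U^j)\le2\bar J_j\le2^{j+1}J.$$

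By Lemma 2, $I(U^j;S_{j+1})\le2I(U^j;S_j)$. Adding the last two bounds,

$$I(U^{j+1};S_{j+1})\le2I(U^j;S_j)+2^{j+1}J.$$

Since $I(U_1;S_1)=J$, the first claim follows by induction. Inserting it in (13) gives the constant $2^k\sum_{j=1}^{k-1}(j-\frac12)2^{-j-1}=K_k$. ∎

We have $K_1=0$, $K_2=\frac12$ and $K_k\le\frac34(2^k-2)$. Together with (12), this proves the following.

**Theorem 2 (Reverse Rényi EPI for Orders $2^k-1$).** *If $X,Y$ are independent with densities in $L^{3/2}(\mathbb R^n)$, then*

$$\Delta_3(X,Y)\le I(X_{3/2}+Y_{3/2};\,X_{3/2}-Y_{3/2}).$$

*Moreover $C_r\le\frac34(r+1)$ for $r=2^k-1$, $k\ge2$.*

## 5. General Version of the Reverse Inequality

The other orders require other correlations. We obtain them by coupling the rotations of several copies of $X$ and $Y$.

Let $m=2^l\ge2$, and let $(A,B)$ and $(A',B')$ be the rotations of $m$ independent copies of $X$ and of $Y$. Any regular coupling of $A$ and $A'$ has a *lift*: draw $B$ from its conditional law given $A$ and, independently, $B'$ from its conditional law given $A'$. Undoing the rotations gives a regular coupling of $(X_1,\dots,X_m)$ and $(Y_1,\dots,Y_m)$. Its law is invariant under separate permutations of the $X_i$ and of the $Y_j$.

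**Lemma 9 (Lifting).** *With $J=J(X,Y)$, every lift satisfies*

$$I(A,A';B,B')\le I(A;B)+I(A';B')\le4(m-1)J, \tag{18}$$

$$J(B,B'|A,A')\le3mJ. \tag{19}$$

*For $m=2$ the same holds when the roles of $(A,A')$ and $(B,B')$ are exchanged.*

*Proof.* The first inequality in (18) follows from $h(B,B'|A,A')=h(B|A)+h(B'|A')$.

For the second, let $(A_j,B_j)$ be the rotation of $2^j$ independent copies of $X$, with $B_0$ empty, and let $(\bar A_j,\bar B_j)$ be an independent copy. We may take $A_{j+1}=(A_j+\bar A_j)/\sqrt2$ and $B_{j+1}=((A_j-\bar A_j)/\sqrt2,B_j,\bar B_j)$. Then

$$h(A_{j+1})=h(A_j)+\delta(A_j,\bar A_j),$$

$$h(A_{j+1}|B_{j+1})=h(A_j|B_j)-\delta(A_j,-\bar A_j|B_j,\bar B_j).$$

By Lemma 4 and (3), $I(A_{j+1};B_{j+1})-I(A_j;B_j)\le2^jJ(X,X)$. Hence $I(A;B)\le(m-1)J(X,X)$. The same holds for $Y$, and (7) completes the proof of (18).

For (19), denote by a bar an independent copy of the lift. Given $(A,A',\bar A,\bar A')$, the variables $B,B',\bar B,\bar B'$ are independent. By (6),

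$$2J(B,B'|A,A')\le J(B,\bar B|A,\bar A)+J(B',\bar B'|A',\bar A')+2J(B,\bar B'|A,\bar A').$$

Each term on the right involves two independent rotations, so Lemma 4 applies. The sum is at most $m\bigl(J(X,X)+J(Y,Y)+2J\bigr)\le6mJ$. For the exchanged statement, use the exchanged version of Lemma 4. ∎

### 5.1. Reverse Inequalities for Orders $\ge3$

Coupling the sums with one correlation and the differences with another produces the average correlation. The next lemma measures the cost of doing so.

**Lemma 10 (Averaging).** *Let $m=2$, and let $(A,B)$ and $(A',B')$ be regularly coupled in such a way that $h(B|A,A')=h(B|A)$ and $h(B'|A,A')=h(B'|A')$. For $t_1,t_2\in(0,\frac12]$ and $t=(t_1+t_2)/2$,*

$$\Lambda_t(X_1,Y_1)+\Lambda_t(X_2,Y_2)\le\Lambda_{t_1}(A,A')+\Lambda_{t_2}(B,B'|A,A')+I(A,A';B,B').$$

*The lemma also holds with $(A,A')$ and $(B,B')$ exchanged.*

*Proof.* Let $S_A,D_A$ be the half-sum and half-difference of $(A,A')$, and define $S_B,D_B$ likewise. The pairs $(X_i,Y_i)$ have half-sums $(S_A\pm S_B)/\sqrt2$ and half-differences $(D_A\pm D_B)/\sqrt2$. Put

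$$I_1=I(S_A;S_B),\qquad I_2=I(D_A;S_B|S_A),\qquad I_3=I(D_A;D_B|S_A,S_B).$$

By the chain rule, $I_1+I_2+I_3\le I(A,A';B,B')$.

Use (9) and the identity $\eta_{2a}(\sqrt2Z)=2\eta_a(Z)$. The two half-sum terms of $G_t(X_1,Y_1)+G_t(X_2,Y_2)$ add up to at least

$$\eta_{t_1}(S_A)+\eta_{t_2}(S_B|S_A)-|t_1-t_2|I_1.$$

After further conditioning on $(S_A,S_B)$, the two half-difference terms add up to at least

$$\eta_{1-t_1}(D_A|S_A,S_B)+\eta_{1-t_2}(D_B|S_B,A,A')-|t_1-t_2|I_3.$$

Now

$$\eta_{t_2}(S_B|S_A)\ge\eta_{t_2}(S_B|A,A'),\qquad\eta_{1-t_1}(D_A|S_A,S_B)=\eta_{1-t_1}(D_A|S_A)-(1-t_1)I_2.$$

It follows that

$$G_t(X_1,Y_1)+G_t(X_2,Y_2)\ge G_{t_1}(A,A')+G_{t_2}(B,B'|A,A')-I(A,A';B,B').$$

The marginal entropies on the two sides of the claim agree, because $h(X_1)+h(X_2)=h(A)+h(B|A,A')$ and likewise for $Y$. Exchanging the roles only replaces $(X_2,Y_2)$ by $(-X_2,-Y_2)$, which leaves $\Lambda_t$ unchanged. ∎

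**Theorem 3.** *For $k\ge2$ and $2^{-k}\le t\le\frac12$,*

$$K(t)\le M_k:=\tfrac{13}2\,2^k-6k-1. \tag{20}$$

*In particular $C_r\le26(r+1)$ for $3\le r<\infty$.*

*Proof.* Note that $M_l=2+6K_l+2^{l+1}$, which increases with $l\ge1$. We first show that whenever $K(t_1)<\infty$,

$$2K\Bigl(\frac{t_1+2^{-l}}2\Bigr)\le K(t_1)+M_l. \tag{21}$$

Take $m=2$ and $\varepsilon>0$. For independent rotations, Lemma 4 shows that at least one of $J(A,A')$ and $J(B,B'|A,A')$ is at most $J$.

In the first case $A,A'$ have a coupling with $\Lambda_{t_1}\le K(t_1)J+\varepsilon$. In the second case $B,B'$ have such a coupling given $(A,A')$. Forgetting $(A,A')$ costs at most $2J$, by (10) and (18). Lemmas 9 and 10 allow the two pairs to be exchanged, so in either case we may assume that $A,A'$ are coupled with

$$\Lambda_{t_1}(A,A')\le(K(t_1)+2)J+\varepsilon.$$

Lift this coupling. Then, given $(A,A')$, replace $(B,B')$ by its resampled coupling $(B,\hat B')$ of depth $l$. By (17) and (19),

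$$\Lambda_{2^{-l}}(B,\hat B'|A,A')\le6K_lJ,$$

and by (14) and (18),

$$I(A,A';B,\hat B')\le2^{l+1}J.$$

Lemma 10 now provides two couplings of $X$ and $Y$ whose deficits add up to at most $(K(t_1)+M_l)J+\varepsilon$. Keeping the better one proves (21).

Inequality (20) holds at the endpoints $2^{-k}$ and $\frac12$ by (17). By (21) with $l=1$ and $l=k$, the set where it holds is stable under taking the midpoint with either endpoint. This set is therefore dense in the interval. For fixed $X,Y$, the function $\inf\Lambda_t+\frac n2H(t)$ is a finite-valued infimum of affine functions, hence continuous on $(0,\frac12)$. So (20) holds throughout the interval.

If $r\ge3$, choose $k\ge2$ with $2^{-k}\le t<2^{1-k}$. Then $M_k\le13/t$ and $1-2t\ge\frac12$, and (12) concludes. ∎

**Remark 1.** The choice between the two cases is what makes (21) a contraction. For the sums alone, Lemma 4 gives only $J(A,A')\le2J$, and the resulting bound would grow with the number of binary digits of $t$.

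### 5.2. Reverse Inequalities for Orders between 1 and 3

As $r\to1$ the denominator in (12) vanishes, so $K(t)$ must be shown to vanish at the same rate. We lift one coupling of moderate correlation to many copies.

**Theorem 4.** *For $\frac14\le t<\frac12$ one has $K(t)\le74(1-2t)$. In particular $C_r\le74$ for $1<r\le3$.*

*Proof.* Put $\rho=1-2t$. By (20), $K\le13$ on $[\frac14,\frac12]$, which settles the case $\rho\ge\frac14$. Otherwise choose $m=2^l\ge2$ such that $\rho_0=m\rho\in[\frac14,\frac12]$, and let $t_0=(1-\rho_0)/2$. Lemma 4 gives $J(A,A')\le mJ$, so $A,A'$ have a coupling with

$$\Lambda_{t_0}(A,A')\le13mJ+\varepsilon.$$

Lift it. We estimate $\Lambda_t(X_1,Y_1)$.

Let $\ell=\frac12(h(X)+h(Y))$ and $\kappa=\frac12(h(A)+h(A'))-\ell$. Definition 4 can be rewritten as $\Lambda_t(X_1,Y_1)=t\alpha-\rho\beta$, where

$$\alpha=I(X_1;Y_1)+\frac n2\log(1-\rho^2),\qquad\beta=h\Bigl(\frac{X_1-Y_1}{\sqrt{2(1+\rho)}}\Bigm|X_1+Y_1\Bigr)-\ell.$$

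In the same way $\Lambda_{t_0}(A,A')=t_0\alpha_0-\rho_0\beta_0$, with $(A,A',\rho_0,\ell+\kappa)$ in place of $(X_1,Y_1,\rho,\ell)$.

*Upper bound on $\alpha$.* Let $v=1-\rho_0^2/m$ and $\alpha_1=I(X_1;A')+\frac n2\log v$. Apply (8) to $(X_i)$ given $A'$, with $\sigma=1-\rho_0^2$. By exchangeability, and since $h(B|A,A')=mh(X)-h(A)$,

$$mv\,\alpha_1\le(1-\rho_0^2)\alpha_0+\rho_0^2\bigl(h(A)-h(X)\bigr).$$

Next apply (8) to $(Y_j)$ given $X_1$, with $\sigma=v$. Since $h(B'|A',X_1)=mh(Y)-h(A')$,

$$m(1-\rho^2)\,\alpha\le v\,\alpha_1+\frac{\rho_0^2}m\bigl(h(A')-h(Y)\bigr).$$

Combining the two inequalities,

$$(1-\rho^2)\,\alpha\le\frac{1-\rho_0^2}{m^2}\,\alpha_0+2\rho^2\kappa. \tag{22}$$

*Lower bound on $\beta$.* Apply (8) with $\sigma=1+\rho_0$ to $Z_i=(X_i-Y_i)/\sqrt2$, given $\Sigma=(A+A',B+B')$. Since $\Sigma$ determines every $X_i+Y_i$,

$$m(1+\rho)(\beta+\ell)\ge(1+\rho_0)\,h\Bigl(\frac{A-A'}{\sqrt{2(1+\rho_0)}}\Bigm|A+A',B,B'\Bigr)+h\Bigl(\frac{B-B'}{\sqrt2}\Bigm|\Sigma\Bigr).$$

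By (18), the first entropy on the right is at least $\beta_0+\ell+\kappa-4mJ$. The second is at least

$$\begin{aligned}
h\Bigl(\frac{B-B'}{\sqrt2}\Bigm|B+B',A,A'\Bigr)&=\frac{h(B|A)+h(B'|A')}2-\delta(B,B'|A,A')\\
&\ge(m-1)\ell-\kappa-3mJ,
\end{aligned}$$

where (19) was used. The terms in $\ell$ cancel. Since $\rho_0\le\frac12$, we are left with

$$m(1+\rho)\beta\ge(1+\rho_0)\beta_0+\rho_0\kappa-9mJ. \tag{23}$$

Finally $(1+\rho)\Lambda_t=\frac12(1-\rho^2)\alpha-\rho(1+\rho)\beta$. When (22) and (23) are inserted, the terms in $\kappa$ cancel as well:

$$(1+\rho)\Lambda_t(X_1,Y_1)\le\frac{1+\rho_0}{m^2}\Lambda_{t_0}(A,A')+9\rho J.$$

Letting $\varepsilon\to0$ gives $K(t)\le\bigl(13(1+\rho_0)/\rho_0+9\bigr)\rho\le74\rho$. ∎

Theorems 3 and 4 prove the upper bound $C_r\le37(r+1)$ in (2). With Corollary 1 they compare the Rényi and Shannon deficits directly.

**Corollary 2 (Comparison of Deficits).** *Let $1<r<\infty$ and $p=2r/(r+1)$. If $X,Y$ are independent with densities in $L^p(\mathbb R^n)$, then*

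$$0\le\Delta_r(X,Y)\le222(r+1)\,\delta(X_p,Y_p).$$

A uniform variable is its own escort, and its Rényi entropy does not depend on the order. Write $N_r=e^{2h_r/n}$ and $N=e^{2h/n}$, and let $c_r=r^{r'/r}(1-\frac1{2r'})^{2r'-1}$ be the constant of Ram and Sason [6] for two summands. Corollary 2 then takes the following form.

**Corollary 3 (Uniform Variables).** *Let $X,Y$ be independent and uniform on two measurable sets of the same finite positive volume. For $1<r<\infty$,*

$$c_r\le\frac{N_r(X+Y)}{N_r(X)+N_r(Y)}\le c_r\Bigl(\frac{N(X+Y)}{N(X)+N(Y)}\Bigr)^{222(r+1)}.$$

**Remark 2.** Wu and Li [11] prove that $c_r$ is sharp by computing with Euclidean balls of growing dimension. Corollary 3 shows that *every* sequence of pairs of sets of equal volume for which the Shannon ratio tends to $1$ is asymptotically extremal, for all orders $1<r<\infty$ at once.

### 5.3. Sharpness and the Remaining Orders

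**Theorem 5 (Sharpness).** *For $1<r<\infty$ one has $C_r\ge(r+1)/4$. In particular $C_3=1$. For $0<r<1$ one has $C_r=\infty$, already in dimension one.*

*Proof.* Let $r>1$, and let $X,Y$ be uniform on the centered balls of radii $e^{\varepsilon/2}$ and $e^{-\varepsilon/2}$. Both $(X\pm Y)/\sqrt2$ have covariance $\frac{\cosh\varepsilon}{n+2}\mathbf I$. The unit ball has log-volume $\frac n2\log\frac{2\pi e}n+O(\log n)$. Since the normal law maximizes entropy for a given covariance, (3) gives

$$J(X,Y)\le n\log\cosh\varepsilon+o(n)\le n\varepsilon^2/2+o(n). \tag{24}$$

For uniform variables, the Rényi EPI [2], [10, Theorem 3] with an arbitrary weight $0<\lambda<1$ reads

$$h_r(X+Y)\ge\lambda h(X)+(1-\lambda)h(Y)+\tfrac n2\Phi(\lambda),$$

where

$$\Phi(\lambda)=H(\lambda)+r'\frac{\log r}r+(r'-\lambda)\log\Bigl(1-\frac\lambda{r'}\Bigr)+(r'-1+\lambda)\log\Bigl(1-\frac{1-\lambda}{r'}\Bigr).$$

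The deficit of this inequality at $\lambda=\frac12$ is $\Delta_r(X,Y)$. The function $\Phi$ is symmetric about $\frac12$, with $\Phi''(\frac12)=-8/(r+1)$. Since $h(X)-h(Y)=n\varepsilon$, the choice $\lambda=\frac12+x$ gives

$$\frac{\Delta_r(X,Y)}n\ge x\varepsilon-\frac{2x^2}{r+1}+O(x^4),$$

uniformly in $n$. For $x=(r+1)\varepsilon/4$ the right-hand side is $(r+1)\varepsilon^2/8+O(\varepsilon^4)$. Compare with (24), and let $n\to\infty$ and then $\varepsilon\to0$. This gives $C_r\ge(r+1)/4$, and $C_3=1$ follows from Theorem 2.

Now let $r<1$ and $n=1$. Take $f=g$ proportional to $(1+|x|)^{-1/r}$. The escort density is proportional to $(1+|x|)^{-2/(r+1)}$. It is bounded and has a finite logarithmic moment, so $h_p(X)$ and $J(X_p,Y_p)$ are finite. But $f*f\ge cf$ for some $c>0$ and $f\notin L^r$, so $\Delta_r(X,Y)=\infty$. ∎

For $r=\infty$ one has $p=2$ and $\Delta_\infty=-\log\bigl(\|f*g\|_\infty/(\|f\|_2\|g\|_2)\bigr)$. Thus $e^{-\Delta_\infty}$ is the largest Hellinger affinity between one escort density and a reflected translate of the other. We state the result directly for these two densities.

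**Theorem 6 (Order $\infty$).** *Let $X\sim f$ and $Y\sim g$ be independent in $\mathbb R^n$, with $\delta=\delta(X,Y)$ and $J=J(X,Y)$. Then*

$$-\log\max_z\int\sqrt{f(x)g(z-x)}\,dx\le\delta+3\sqrt{nJ}\le\delta+8\sqrt{n\delta}.$$

*In particular, if $X,Y$ are uniform on sets $E,F$, then for some $z$,*

$$\operatorname{vol}\bigl(E\cap(z-F)\bigr)\ge e^{-\delta-8\sqrt{n\delta}}\sqrt{\operatorname{vol}(E)\operatorname{vol}(F)}.$$

*Proof.* The maximum exists because $\sqrt f*\sqrt g$ is continuous and vanishes at infinity. By Lemma 3 we may assume that $f,g$ are bounded with bounded support. Denote the left-hand side by $L$. For any regular coupling, the Gibbs inequality given the sum shows that

$$L\le\frac{h(X)+h(Y)}2-h(D|S). \tag{25}$$

For the independent coupling this is $L\le\delta+\frac n2\log2$, which suffices when $J>n/16$.

Otherwise use the resampled coupling of depth $k\ge2$, with $t=2^{-k}$. The right-hand side of (25) is the value at $s=0$ of the affine function $s\mapsto\Lambda_s+\frac n2H(s)$. Hence

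$$L\le2\Lambda_t-\Lambda_{2t}+\tfrac n2\bigl(2H(t)-H(2t)\bigr).$$

Here $\Lambda_t\le3J/(4t)$ by Lemmas 7 and 8, and $\Lambda_{2t}\ge0$. The function $2H(t)-H(2t)$ is convex, vanishes at $0$ and is less than $\frac12$ at $\frac14$, so it is at most $2t$. Thus

$$L\le\frac{3J}{2t}+nt.$$

If $J=0$, let $k\to\infty$. If $0<J\le n/16$, choose $k\ge2$ with $\sqrt{J/n}\le t<2\sqrt{J/n}$, which gives $L\le3\sqrt{nJ}$. The second inequality of the theorem follows from Corollary 1. ∎

**Remark 3.** For the two balls in the proof of Theorem 5, $L=n\varepsilon/2$, while $J\le n\varepsilon^2/2+o(n)$. So the order $\sqrt{nJ}$ is attained, and $C_\infty=\infty$.

**Remark 4.** Corollary 2 has no converse. In the spirit of an example in [5], let $X,Y$ be uniform on $\bigcup_{k\ge2}[k,k+a_k]$, where $a_k$ is proportional to $1/(k\log^2k)$ and $\sum a_k=1$. Then $\Delta_r(X,Y)$ is finite for $r>1$. However, $\lfloor X\rfloor$ has infinite entropy, and on the event $\{Y<3\}$ it is determined by $X+Y$ up to two values. By (4), $\delta(X,Y)=\infty$.

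## 6. Conclusion

For two summands with equal weights and every order $1<r<\infty$, the dependence that a rotation creates between the escort variables controls the deficit in the Rényi EPI, with a constant independent of the dimension. The best constant grows linearly with $r$ and equals $1$ at $r=3$. As a result, near-equality in Shannon's EPI for the escorts forces near-equality in Young's inequality with exponents $(p,p,r)$. The linear bound fails for $r<1$, and at $r=\infty$ it is replaced by a square-root bound.

Three questions are left open: whether $C_r=(r+1)/4$ for all $r\ge3$, whether the comparison extends to unequal weights, and whether a converse holds once the variables may be conditioned on suitable events, as in the Balog–Szemerédi–Gowers theorem.
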